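# Covering numbers of deep nets are doubly logarithmic in the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deep nets with a fixed structure, $n$ free parameters, depth $L$, width $D$ and weights bounded by $R$. At fixed accuracy, Guo, Shi and Lin bounded the logarithm of their covering number by $O(nL^2\log(RD))$. The best bound for general Lipschitz activations is $O(nL\log(RD))$. For the logistic, hyperbolic tangent, arctan, Gompertz and Gaussian activations, with clipped output, we prove the bound
$$nL\log D+O\big(nL\log\log(RD)\big)$$
for all depths, widths and weights. Consequently, these nets cannot approximate $r$-smooth functions of $d$ variables faster than $[nL\log(D\log R)]^{-r/d}$. Both terms are sharp. The leading constant $1$ is attained by each of the four sigmoids above, and the term $\log\log R$ is attained by an explicit increasing analytic sigmoid.

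## I. Introduction

A comparison between deep and shallow nets has to account for capacity, because a larger hypothesis space approximates better but is harder to learn from data. Guo, Shi and Lin [1] made this comparison by means of covering numbers. They proved that a deep net of moderate depth with polynomially bounded weights has almost the capacity of a shallow net with as many free parameters. They deduced that such a net gains at most logarithmic factors when smoothness is the only feature of the data.

The restriction on the weights matters. Nets with smooth activations are usually constructed from difference quotients, which can make the weights exponentially large. In that case the estimates of [1], and their later refinements, lose a power of the size of the net. Estimates that ignore the weights are available for sigmoids, but they also lose a power.

The first purpose of this paper is to show that large weights add far less capacity than these estimates suggest. We replace $\log R$ by $\log\log R$, with a linear dependence on the depth and with the optimal leading constant. The proof approximates a net by a rational function of its parameters. Replacing every activation by a rational function would cost an extra $\log L$ per layer, since errors grow along the net. We avoid this cost by approximating short blocks of layers coarsely and improving their accuracy by Newton's method whenever two blocks are joined.

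The second purpose is to find the resulting limit on the approximation of smooth functions. We prove a lower bound and match it by a construction. At polylogarithmic depth and polynomial width, improving the classical rate $n^{-r/d}$ by a power requires doubly exponential weights. For a suitable analytic sigmoid, such weights also suffice.

Section II introduces the nets, reviews earlier work and states the covering number estimates. Section III treats approximation, and Section IV concludes. The proofs are in the appendices.

## II. Capacity of Deep Nets with Large Weights

### A. Structures and activation functions

Let $\mathbb I=[-1,1]$. A net with $L$ hidden layers computes, for $x\in\mathbb I^d$,
$$h_0=x,\qquad z_k=W_kh_{k-1}+b_k,\qquad h_k=\sigma_k(z_k),\qquad f_\theta(x)=a\cdot h_L,$$
where $\sigma_k$ acts on each coordinate. A *structure* declares every entry of $W_k$, $b_k$ and $a$ to be either a given constant in $[-R,R]$ or a given coordinate of the parameter $\theta\in[-R,R]^n$. A coordinate may be used many times. This includes the fully connected, sparse and convolutional nets of [1].

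We say that $\mathcal H=\{f_\theta\}$ has *size* $(n,L,D,R)$ if it has at most $n$ free parameters and at most $L$ hidden layers, and all widths, including $d$, are at most $D$. We always take $D,R\ge3$.

Write $\pi_M(t)=\max\{-M,\min\{t,M\}\}$ and $\pi_M\mathcal H=\{\pi_M\circ f:f\in\mathcal H\}$. The least number of balls of radius $\varepsilon$ in $L_1(\mu)$ that cover $V$ is $\mathcal N(\varepsilon,V,L_1(\mu))$. If no measure is shown, it is normalized Lebesgue measure on $\mathbb I^d$. Logarithms are natural unless a base is given.

We use three assumptions, with constants $c,A,\gamma\ge1$ common to all layers. The first is equivalent to the assumption of [1].

**Assumption 1.** Each $\sigma_k$ is $c$-Lipschitz and $|\sigma_k(0)|\le c$.

**Assumption 2.** For each $k$ and $T\ge3$ there is a rational function $\rho$ of degree at most $q(T):=A(\log T)^\gamma$, without poles in $[-T,T]$, such that $|\sigma_k-\rho|\le1/T$ on $[-T,T]$.

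**Assumption 3.** Each $\sigma_k$ satisfies $|\sigma_k|\le c$ and has a $c$-Lipschitz derivative.

Our extremal example is
$$\sigma_*(t)=\frac1{1+g(t)},\qquad g(t)=e^{-t}(2+\sin t).\tag{1}$$
It is analytic, and it is strictly increasing because $g'<0$. The next proposition, proved in Appendix A, covers every activation named in [1].

**Proposition 1.** *The logistic, hyperbolic tangent, arctan, Gompertz and Gaussian functions, and $\sigma_*$, satisfy Assumptions 1–3. ReLU, ELU, softplus, SiLU and GELU satisfy Assumptions 1 and 2.*

Let $\chi$ be the indicator function of $(0,\infty)$. A *smooth sigmoid* is a $C^3$ function that satisfies Assumptions 1–3 and $|\sigma(t)-\chi(t)|\le c/|t|$ for $t\ne0$. Examples are the logistic and Gompertz functions, $\frac12(1+\tanh t)$, $\frac12+\frac1\pi\arctan t$ and $\sigma_*$.

### B. A review of earlier estimates

Theorem 1 of [1] gives $\log\mathcal N(\varepsilon,\mathcal H)=O(nL^2\log(RD)+n\log(1/\varepsilon))$. Placing a grid on the parameters replaces $L^2$ by $L$; see [2]–[4]. Two results limit further progress.

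- Ou and Bölcskei [4] proved that the grid bound has the exact order for fully connected ReLU nets with unclipped output.
- Li, Shen, Yang and Zhang [5] constructed a bounded Lipschitz activation for which the factor $\log R$ is necessary even after clipping.

Thus $\log R$ cannot be improved under Assumption 1 alone.

A second approach bounds the VC dimension, independently of $R$. It is nearly tight for piecewise linear activations [6], and it yields lower bounds for approximation in $L_p$ [8], [9]; see also [10] for optimal ReLU rates. For the logistic function, the bound of Karpinski and Macintyre [7] is quadratic in both the number of parameters and the number of neurons. Recent analyses of smooth activations, such as [11], use the grid bound with polynomial weights. Table I summarizes the situation.

| Reference | Activation | Order of $\log\mathcal N$ |
|---|---|---|
| [1] | Lipschitz | $nL^2\log(RD)$ |
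| Grid method, [2]–[5] | Lipschitz | $nL\log(RD)$ |
| [6] | piecewise linear | $nL\log(LD)$ |
| [7] | logistic | $n^2L^2D^2$ |
| Theorem 1 | Assumptions 1–3 | $nL\log(D\log R)$ |

*Table I. Upper bounds for clipped nets at fixed accuracy.*

Several of our tools are known. Replacing activations by rational functions rests on Newman's theorem [12] and appears in [13]–[16]. Counting sign patterns of polynomials is due to Warren [17] and was applied to parametrized classes in [18]. Newton-type corrections of a whole trajectory are used in parallel solvers for recurrences [19]. The new step is to apply such corrections at all scales of depth in order to control the rational degree. Our constructions combine bit extraction [6], [20], [22], simulation of gates by a sigmoid [21], and a quantized multiscale expansion as in [9].

### C. Covering number estimates

Our main result is proved in Appendix B.

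**Theorem 1.** *Let $\mathcal H$ have size $(n,L,D,R)$, let $\mu$ be a probability measure on $\mathbb I^d$, and let $M\ge1$ and $0<\varepsilon\le M/2$. Under Assumptions 1–3,*
$$\log\mathcal N(\varepsilon,\pi_M\mathcal H,L_1(\mu))\le nL\log D+Cn\Big(L\log\log(RD)+\log\frac M\varepsilon\Big),\tag{2}$$
*where $C$ depends only on $c,A,\gamma$. Under Assumptions 1 and 2 alone, (2) holds with $\log(L\log(RD))$ in place of $\log\log(RD)$.*

Under Assumption 3 we have $|f_\theta|\le cRD$. Taking $M=cRD$ gives an estimate for the unclipped class of [1]:
$$\log\mathcal N(\varepsilon,\mathcal H)\le nL\log D+Cn\Big(L\log\log(RD)+\log\frac{RD}\varepsilon\Big),\qquad 0<\varepsilon\le1.$$
Here $\log R$ is no longer multiplied by the depth. By [4], this estimate is false for ReLU.

The constant $1$ in front of $nL\log D$ is optimal, as Appendix D shows.

**Theorem 2.** *Let all layers use a smooth sigmoid $\sigma$. There is a constant $C_0$ with the following property. Suppose that $n,L,D\to\infty$ and $\varepsilon\to0$, with*
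$$n=o(LD^2),\quad R\ge D^{C_0L},\quad \log\log R=o(\log D),\quad \log(1/\varepsilon)=o(L\log D).$$
*Then, with the supremum taken over all structures of size $(n,L,D,R)$,*
$$\sup_{\mathcal H}\log\mathcal N(\varepsilon,\pi_1\mathcal H)=(1+o(1))\,nL\log D.$$

## III. Necessity of Doubly Exponential Weights

### A. Limits of approximation by deep nets

Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$, and let $c_0>0$. Denote by $\mathcal F^r$ the set of functions on $\mathbb I^d$ whose derivatives of order at most $s$ are bounded by $c_0$, and whose derivatives of order $s$ are $v$-Hölder with constant $c_0$. It is a subset of the class $Lip^{(r,c_0)}$ of [1], so our lower bounds also hold for that class. Put
$$\operatorname{dist}(\mathcal F^r,\mathcal H,L_p)=\sup_{f\in\mathcal F^r}\inf_{h\in\mathcal H}\|f-h\|_{L_p}.$$

Theorem 2 of [1] bounds this quantity below by a multiple of $[L^2n\log n\log(RD)]^{-r/d}$. In Appendix C we prove the following improvement, which involves no clipping.

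**Theorem 3.** *Let $\mathcal H$ have size $(n,L,D,R)$ and let $1\le p\le\infty$. Under Assumptions 1–3,*
$$\operatorname{dist}(\mathcal F^r,\mathcal H,L_p)\ge C^{-1}\,[nL\log(D\log R)]^{-r/d},\tag{3}$$
*where $C$ depends only on $c,A,\gamma,c_0,r,d$. Under Assumptions 1 and 2 alone, (3) holds with $DL\log R$ in place of $D\log R$.*

The matching upper bound is proved in Appendix D.

**Theorem 4.** *Let all layers use a smooth sigmoid $\sigma$, and let $1\le p<\infty$. There are constants $C_0,C$, depending only on $\sigma,c_0,r,d,p$, with the following property. If*
$$C_0\le L\le D,\qquad R\ge D^{C_0L},\qquad C_0\log(D\log R)\le n\le LD^2,\tag{4}$$
*then some structure of size $(n,L,D,R)$ satisfies*
$$\operatorname{dist}(\mathcal F^r,\mathcal H,L_p)\le C\,[nL\log D]^{-r/d}.\tag{5}$$
*If $\sigma=\sigma_*$, then some structure of this size satisfies*
$$\operatorname{dist}(\mathcal F^r,\mathcal H,L_p)\le C\,[nL\log(D\log R)]^{-r/d}.\tag{6}$$

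For $\sigma_*$, the bound (3) therefore has the exact order in all four parameters throughout (4). For every smooth sigmoid it has the exact order in the part of (4) where $R\le\exp(D^{O(1)})$.

### B. Remarks and discussions

Suppose that $D\le n^{O(1)}$ and $L\le(\log n)^{O(1)}$, and that the nets achieve the rate $n^{-(1+\alpha)r/d}$ for some $\alpha>0$. The grid bound forces $\log R\ge n^{\alpha-o(1)}$. Theorem 3 forces
$$\log\log R\ge n^{\alpha-o(1)}.$$
Conversely, for $0<\alpha<1$, Theorem 4 achieves this rate with $\sigma_*$, fixed depth, $D=n$ and $\log\log R=n^\alpha$.

Theorem 3 remains true for sparse nets whose $n$ nonzero entries are placed according to the target. There are at most $(3LD^2)^n$ placements, and the additional term $n\log(3LD^2)$ in the entropy does not affect the proof.

The integral norm in Theorem 1 is essential. For a sigmoid, the functions $\sigma(Rx^{(1)}+\theta)$, $|\theta|\le R$, already require a number of balls proportional to $R$ in the uniform norm.

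Sharpness is claimed only in the ranges of Theorems 2 and 4. In particular, we do not determine the exact order for the logistic function when $\log\log R$ is much larger than $\log D$. By [7], its capacity stays bounded as $R\to\infty$ for a fixed architecture.

## IV. Conclusion

For the usual bounded smooth activations, each free parameter contributes at most $\log D+O(\log\log(RD))$ per layer to the metric entropy at fixed accuracy. Neither term can be improved under our assumptions. The conclusion of [1], that moderate depth gains only logarithmic factors on smooth functions, thus extends from polynomial to exponential weights.

## Appendix A: Proof of Proposition 1

Assumptions 1 and 3 are immediate where they are claimed. We first check that each listed function satisfies, for some $A_0\ge1$,
$$|\sigma^{(k)}(t)|\le(A_0k)^{2k}|t|^{1-k},\qquad k\ge2,\ t\ne0.\tag{7}$$

For arctan, this follows from $|\arctan^{(k)}t|\le(k-1)!\,(1+t^2)^{-k/2}$.

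Every other listed function has the following property for some $\eta\in(0,1)$. On each half-line, it differs from an affine function by a function that is holomorphic within distance $\eta$ of the half-line and is $O(e^{-\eta|z|})$ there. For $\sigma_*$, note that on $|\operatorname{Im}z|\le1/10$ the function $g(z)$ has positive real part and modulus comparable to $e^{-\operatorname{Re}z}$. Cauchy's estimate now gives $|\sigma^{(k)}(t)|\le Ck!\,\eta^{-k}e^{-\eta|t|}$. Since $|t|^{k-1}e^{-\eta|t|}\le k!\,\eta^{-k}$, we obtain (7).

It suffices to verify Assumption 2 for large $T$. Put
$$k=\lceil2\log_2T\rceil+1,\qquad \beta=\tfrac12(A_0k)^{-2},\qquad \tau=1/(2cT).$$
Take the knots $0$ and $\pm\tau(1+\beta)^j$, $j=0,1,\dots$, until $[-T,T]$ is covered. There are $O(\log^3T)$ of them.

On the two central intervals, interpolate $\sigma$ linearly. The error is at most $c\tau=1/(2T)$. On every other interval $\pm[t,(1+\beta)t]$, interpolate at $k$ equally spaced points, including the endpoints. By (7), the error is at most
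$$(A_0k)^{2k}t^{1-k}(\beta t)^k=t2^{-k}\le1/(2T).$$

The resulting spline is continuous. It can therefore be written as $p_0(t)+\sum_jw_j(t)(t-t_j)_+$, where the $t_j$ are the interior knots and $p_0,w_j$ are polynomials of degree less than $k$. The interpolation points are at least $T^{-2}$ apart. By Lagrange's formula, each polynomial piece and its derivative are bounded on $[-2T,2T]$ by $\exp(C\log^2T)$. By the mean value theorem, so are the $w_j$.

Newman's theorem [12] states that, for $m\ge5$, some rational function of degree at most $m$ approximates $|t|$ on $[-1,1]$ within $3e^{-\sqrt m}$. Rescale it, with $m=\lceil C'\log^4T\rceil$, to replace each $(t-t_j)_+$. For large $C'$, the total additional error is at most $1/(2T)$. The result is a rational function of degree $O(\log^7T)$ without poles in $[-T,T]$. ∎

## Appendix B: Proof of Theorem 1

The bounds are increasing in $n$ and $L$, so we assume that the net has exactly $n$ parameters and $L$ layers. Let $|\cdot|$ be the maximum norm, and put
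$$\Lambda=8cRD,\qquad \lambda=\log\log(RD)>3/4.$$

A *block* of length $\ell$ consists of $\ell$ consecutive hidden layers. We renumber them $1,\dots,\ell$ and allow any input $h_0=u$ with $|u|\le c+1$. The *domain* of the block is the set of pairs $(\theta,u)$ with $|\theta|\le R$ and $|u|\le c+1$.

**Lemma 1.** *Under Assumption 1, in every block $|z_k|\le\Lambda^k/2$, and $h_k$ is $\Lambda^k$-Lipschitz in $u$. For the whole net and $x\in\mathbb I^d$,*
$$|f_\theta(x)-f_{\theta'}(x)|\le\Lambda^{L+1}|\theta-\theta'|.$$

*Proof.* Put $U=\max\{1,|u|\}\le2c$. If $|h_{k-1}|\le\Lambda^{k-1}U$, then
$$|z_k|\le2RD\Lambda^{k-1}U\le\Lambda^k/2,\qquad |h_k|\le c(1+|z_k|)\le\Lambda^kU.$$
Each layer is $cRD$-Lipschitz in its input. This proves the first two claims.

For the whole net, $U=1$. With $\eta=|\theta-\theta'|$, the difference $e_k$ at layer $k$ satisfies $e_k\le c(RDe_{k-1}+2D\Lambda^{k-1}\eta)$. Hence $e_k\le\Lambda^k\eta$, and the outputs differ by at most $(RD+D)\Lambda^L\eta$. ∎

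A rational map has *degree at most $\Delta$* if its components can be written over one common denominator, with this denominator and all numerators of total degree at most $\Delta$. We require the denominator to have no zero on the set under consideration. Clearing denominators gives two rules:

- The degree of a composition is at most the product of the degrees.
- The degree of a tuple of maps is at most the sum of their degrees.

A *$\delta$-model* of a block is a rational map
$$(\theta,u)\mapsto(\theta,u,\tilde h_1,\dots,\tilde h_\ell)$$
on its domain such that $|\tilde h_k-h_k|\le\delta$ for all $k$. We put $\tilde h_0=u$ and $\tilde z_k=W_k\tilde h_{k-1}+b_k$. A $\Lambda^{-3\ell}$-model is called *good*. Let $E(\ell)$ be the logarithm of the least $\Delta$ such that every block of length $\ell$ has a good model of degree at most $\Delta$.

**Lemma 2.** *Under Assumptions 1 and 2, $E(\ell)\le\ell\log D+C\ell(\lambda+\log\ell)$.*

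*Proof.* Take $T=\Lambda^{4\ell}$, let $\rho_k$ approximate $\sigma_k$ as in Assumption 2, and define $\tilde h_k=\rho_k(\tilde z_k)$. Put $e_k=|\tilde h_k-h_k|$. If $e_{k-1}\le\Lambda^{k-1}/T$, then $|\tilde z_k|\le\Lambda^k/2+RD\le T$, and so
$$e_k\le1/T+cRDe_{k-1}\le\Lambda^k/T.$$
Thus the model is good.

The vector $\tilde z_k$ is a polynomial of degree at most two in $(\theta,\tilde h_{k-1})$. Appending $\tilde h_k$ to the earlier variables is therefore a map of degree at most $1+2q(T)D$. The model has degree at most $(3q(T)D)^\ell$, and $\log(3q(T))\le C(\lambda+\log\ell)$. ∎

The next lemma is the main step. It squares the error, up to a factor $\Lambda^{2\ell}$, and pays for the more accurate rational functions only once for the whole block.

**Lemma 3.** *Let Assumptions 1–3 hold and let $0<\delta\le1/\Lambda$. If a block of length $\ell$ has a $\delta$-model of degree $\Delta$, then it has a $\Lambda^{2\ell}\delta^2$-model of degree at most $18\ell^2D\,q(\delta^{-2})\,\Delta$.*

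*Proof.* Take $\rho_k$ from Assumption 2 with $T=\delta^{-2}$, and put
$$s_k(t)=\frac{\rho_k(t+\delta)-\rho_k(t)}\delta.$$
Since $|\tilde h_{k-1}|\le c+1$, we have $|\tilde z_k|+\delta\le\Lambda\le T$. At the coordinates of $\tilde z_k$, it follows that
$$|\rho_k-\sigma_k|\le\delta^2,\qquad |s_k-\sigma_k'|\le3c\delta,\qquad |s_k|\le4c.$$

Define $\hat h_0=u$ and, with products taken coordinatewise,
$$\hat z_k=W_k\hat h_{k-1}+b_k,\qquad \hat h_k=\rho_k(\tilde z_k)+s_k(\tilde z_k)(\hat z_k-\tilde z_k).\tag{8}$$
Then
$$\begin{aligned}\hat h_k-h_k={}&(\rho_k-\sigma_k)(\tilde z_k)+\big[\sigma_k(\tilde z_k)+\sigma_k'(\tilde z_k)(z_k-\tilde z_k)-\sigma_k(z_k)\big]\\&+(s_k-\sigma_k')(\tilde z_k)(z_k-\tilde z_k)+s_k(\tilde z_k)(\hat z_k-z_k).\end{aligned}$$
As $|z_k-\tilde z_k|\le RD\delta$, the error $\hat e_k=|\hat h_k-h_k|$ satisfies
$$\hat e_k\le\delta^2+c(RD\delta)^2+3cRD\delta^2+4cRD\,\hat e_{k-1}\le\tfrac12\Lambda^2\delta^2+\tfrac12\Lambda\hat e_{k-1}.$$
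By induction, $\hat e_k\le\Lambda^{k+1}\delta^2\le\Lambda^{2\ell}\delta^2$.

To bound the degree, write the new model as a composition of three maps. The first is the given model. The second sends $(\theta,u,\tilde h_1,\dots,\tilde h_\ell)$ to
$$\Big(\theta,\ u,\ \big(\tilde z_k,\ \rho_k(\tilde z_k),\ \rho_k(\tilde z_k+\delta)\big)_{k\le\ell}\Big).$$
Its degree is at most $2+4\ell Dq(T)\le6\ell Dq(T)$. The third evaluates (8) from these variables. It is polynomial, and each step of (8) raises the degree by at most two, so its degree is at most $2\ell+1\le3\ell$. ∎

**Lemma 4.** *Under Assumptions 1–3, $E(L)\le L\log D+CL\lambda$.*

*Proof.* Split a block of length $\ell\ge2$ into blocks of lengths $\ell_1=\lfloor\ell/2\rfloor$ and $\ell_2=\lceil\ell/2\rceil$. Both lie in $[\ell/3,2\ell/3]$.

Apply Lemma 3 four times to a good model of each part. Writing the accuracy as $\Lambda^{-j\ell_i}$, the exponent $j$ takes the values $3,4,6,10,18$. Both resulting models thus have accuracy $\Lambda^{-6\ell}$.

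The last vector of the first model has norm at most $c+1$, so it is an admissible input for the second. By Lemma 1, the composite has error at most $(1+\Lambda^{\ell_2})\Lambda^{-6\ell}\le\Lambda^{-3\ell}$, and it is good. Retaining the variables of the first model increases the degree of the second by at most one. Every $T$ used above is at most $\Lambda^{20\ell}$. Hence
$$E(\ell)\le E(\ell_1)+E(\ell_2)+C(\log D+\lambda+\log\ell).\tag{9}$$

Starting with the whole net, split every block longer than $\ell_0=\lceil\log D\rceil$. Apply Lemma 2 to the final blocks. Since $\log\ell_0\le C\lambda$, they contribute at most $L\log D+CL\lambda$ in total.

For $j\ge0$, consider the split blocks whose length lies in $((3/2)^j\ell_0,(3/2)^{j+1}\ell_0]$. They are disjoint, because a part has at most $2/3$ of the length of its parent. There are therefore at most $(2/3)^jL/\ell_0$ of them. The last terms of (9) sum to at most
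$$C\sum_{j\ge0}\Big(\frac23\Big)^j\frac L{\ell_0}\,(\ell_0+\lambda+j)\le CL\lambda.\qquad∎$$

We now pass from degrees to covering numbers. We use Warren's theorem in the form given in [18]: if $S\ge n$, then $S$ real polynomials of degree at most $\Delta$ in $n$ variables take at most $(8e\Delta S/n)^n$ sign vectors in $\{-1,0,1\}^S$.

**Lemma 5.** *Let $G_\theta(x)$ be a rational function of $(\theta,x)$ of degree at most $\Delta$ on $[-R,R]^n\times\mathbb I^d$, and let $V=M/\varepsilon\ge1$. If $K$ of the functions $\pi_MG_\theta$ have mutual distances greater than $\varepsilon$ in $L_1(\mu)$, then*
$$\log K\le n\big(\log X+\log(2\log X)\big),\qquad X=1000\,\Delta V^2.$$

*Proof.* We may assume that $y=(\log K)/n\ge1$. Any two of the $K$ functions differ by more than $\varepsilon/2$ on a set of measure at least $1/(4V)$. Draw $m=\lceil8V\log K\rceil$ independent points from $\mu$. They miss a given one of these sets with probability at most $K^{-2}$. Hence some points $x_1,\dots,x_m$ meet all the sets.

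Write $G=P/Q$, where $Q>0$ on the domain. Consider the polynomials
$$\theta\mapsto P(\theta,x_i)-tQ(\theta,x_i),\qquad i\le m,\quad t\in\tfrac\varepsilon2\mathbb Z\cap(-M,M).$$
Their number $S$ satisfies $n\le S\le5Vm\le45V^2\log K$. For any two of our functions, some threshold $t$ lies strictly between their values at some $x_i$. The $K$ parameters therefore give distinct sign vectors.

Warren's theorem yields $e^y\le360e\,\Delta V^2y\le Xy$. Since $y\le e^{y/2}$, we get $y\le2\log X$. Substituting this into $y\le\log X+\log y$ proves the lemma. ∎

*Proof of Theorem 1.* Put $V=M/\varepsilon$, so that $1/\varepsilon\le V$.

Suppose first that $V\ge\Lambda^L$. By Lemma 1, a grid on the parameters gives a cover of size
$$\lceil R\Lambda^{L+1}/\varepsilon\rceil^n\le(\Lambda^{L+2}V)^n\le V^{4n},$$
which suffices.

Suppose next that $V<\Lambda^L$, so that $\varepsilon>\Lambda^{-L}$. Take a good model of the whole net and put $G_\theta=a\cdot\tilde h_L$. This function has degree at most $2e^{E(L)}$, and
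$$|G_\theta-f_\theta|\le RD\Lambda^{-3L}\le\varepsilon/4.$$
Functions $\pi_Mf_\theta$ with mutual distances greater than $\varepsilon$ thus give functions $\pi_MG_\theta$ with mutual distances greater than $\varepsilon/2$. A maximal separated set is a cover, so Lemma 5 gives
$$\log\mathcal N(\varepsilon,\pi_M\mathcal H,L_1(\mu))\le nE(L)+Cn\big(\log(2+E(L))+\log V\big).$$
Lemma 4 now gives (2), because $\log(L\log D)\le CL\lambda$. Lemma 2 gives the second assertion in the same way. ∎

## Appendix C: Proof of Theorem 3

We recall the classical bound
$$\log\mathcal N(2\varepsilon,\mathcal F^r)\ge c'\varepsilon^{-d/r},\qquad 0<\varepsilon\le\varepsilon_0.\tag{10}$$
To obtain it, divide $\mathbb I^d$ into $K^d$ equal cubes with centers $\xi_i$, and fix a sufficiently small nonzero $\phi\in C_c^\infty((-1,1)^d)$. The functions $K^{-r}\sum_i\omega_i\phi(K(x-\xi_i))$, with $\omega_i\in\{0,1\}$, belong to $\mathcal F^r$. By the Varshamov–Gilbert bound, at least $e^{K^d/8}$ words $\omega$ differ pairwise in at least $K^d/4$ places. The corresponding functions are separated in $L_1$ by a fixed multiple of $K^{-r}$, which gives (10).

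We may discard unused parameters, so that $n\le3LD^2$. Let $N=nL\log(D\log R)$ under Assumptions 1–3, and $N=nL\log(DL\log R)$ under Assumptions 1 and 2. In both cases $n\log N\le CN$.

Put $\varepsilon=(\kappa N)^{-r/d}$ with a large constant $\kappa$, and suppose that $\operatorname{dist}(\mathcal F^r,\mathcal H,L_1)<\varepsilon$. Clipping at $M=\max\{1,c_0\}$ does not increase the error. Doubling the radii in an $\varepsilon$-cover of $\pi_M\mathcal H$ therefore gives a cover of $\mathcal F^r$. Since $\log(RD)\le D\log R$, Theorem 1 and (10) yield
$$c'\kappa N\le CN+Cn\log(\kappa N)\le C'(1+\log\kappa)N.$$
This is false for large $\kappa$. The theorem follows for $p=1$, and hence for all $p\ge1$. ∎

## Appendix D: Proofs of Theorems 2 and 4

Here $\sigma$ is a smooth sigmoid and $D$ is large. After an affine change of the input, we work on $[0,1]^d$.

A *circuit* is a layered net whose output is an affine function of its last layer. Each of its *gates* applies one of $t$, $t^2$ and $\chi(t)$ to an affine function of the preceding layer. When $\sigma=\sigma_*$, we also allow the gate $g$ from (1).

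A circuit is *$K$-tame* on a set $\Omega$ if its width, weights and biases are bounded by $K$ and, for all inputs in $\Omega$:

- every gate receives a value with $|t|\le K$;
- every $\chi$-gate receives a value with $|t|\ge1/K$;
- every $g$-gate receives a value with $|t|\le\log K$.

**Lemma 6.** *Let a circuit of depth $\ell$ and width $w$ be $K$-tame on $\Omega$, with $K$ large, and let its output $y$ be bounded on $\Omega$ by a constant. For $1/K\le\eta\le1$ there is a $\sigma$-net $h$ of depth $\ell+1$ and width at most $2w$, with weights and biases bounded by $K^{C\ell}$, such that*
$$|h-y|\le C\eta\ \text{ on }\Omega,\qquad |h|\le C/\eta\ \text{ everywhere}.$$
*Suppose that a family of such circuits differs only in $\nu$ weights, each joining two identity gates, and that these weights enter at most $\nu'$ gates. Then the nets share a structure with at most $\nu+\nu'$ free parameters.*

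*Proof.* Fix $t_1,t_2$ with $\sigma'(t_1)\ne0$ and $\sigma''(t_2)\ne0$. Put $\delta=K^{-4\ell-3}$, and choose $t_3\in2\pi\mathbb Z$ with $1\le\delta e^{t_3}\le e^{2\pi}$. Replace the four kinds of gates by
$$\frac{\sigma(t_1+\delta t)-\sigma(t_1)}{\delta\sigma'(t_1)},\qquad \frac{\sigma(t_2+\delta t)+\sigma(t_2-\delta t)-2\sigma(t_2)}{\delta^2\sigma''(t_2)},\qquad \sigma(t/\delta),$$
$$e^{t_3}\big(1-\sigma_*(t+t_3)\big)=\frac{g(t)}{1+e^{-t_3}g(t)}.$$

Within distance $1/(2K)$ of a value that a gate receives on $\Omega$, the gate is $CK$-Lipschitz and its replacement has error at most $CK^3\delta$. The error $e_k$ after $k$ layers therefore satisfies
$$e_k\le CK^3(e_{k-1}+\delta)\quad\text{provided that}\quad K^2e_{k-1}\le1/(2K).$$
For $K\ge2C$, induction gives $e_k\le K^{4k}\delta$ and verifies the proviso. The new output $\hat y$ satisfies $|\hat y-y|\le K^2e_\ell\le1/K$ on $\Omega$.

Add a layer of two neurons to form
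$$h=\frac{\sigma(t_1+\eta\hat y)-\sigma(t_1)}{\eta\sigma'(t_1)}.$$
Taylor's formula and the boundedness of $\sigma$ give the two estimates. After consecutive affine maps are merged, all entries are at most $CK^2\delta^{-3}\le K^{C\ell}$. A weight between two identity gates affects only one weight of the net and the bias of the receiving neuron. This gives the parameter count. ∎

We use the following elementary circuits.

- Identity gates carry values forward, and $4uv=(u+v)^2-(u-v)^2$ computes products.
- For integers, $\mathbf 1[z=j]=\chi(z-j+\frac12)-\chi(z-j-\frac12)$.
- For nonintegral $t\in(0,B)$ and $B\in\mathbb N$, we have $\lfloor t\rfloor=\sum_{j=1}^{B-1}\chi(t-j)$.
- For nonintegral $t\in(0,D^7)$, we compute $\lfloor t\rfloor$ in constant depth and width $O(\sqrt D)$ by finding its digits in base $\lceil\sqrt D\rceil$, starting from the most significant one. Every $\chi$-gate receives $t$ minus an integer.

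Since $\lfloor z/j\rfloor=\lfloor(z+\frac12)/j\rfloor$, the last circuit also performs division with remainder of integers $0\le z<D^7$ by a fixed $j\le D^7$. It is then $D^C$-tame.

**Lemma 7.** *Let $\nu,\ell,m,w$ be positive integers with $\nu\ell m\le D^7$ and $w\le D$, and put $B=2^m$. Every map $\{0,\dots,\nu\ell m-1\}\to\{0,1\}$ is computed by a circuit from one family. The circuits differ only in $\nu$ weights, which join identity gates and enter at most $\lceil\nu/w\rceil$ gates. The family can be taken in either of two forms.*

*(a) If $B\le D$, it has no $g$-gates, depth at most $\ell+C\lceil\nu/w^2\rceil$ and width at most $C(\sqrt D+w+B)$, and it is $D^C$-tame.*

*(b) With $g$-gates, it has depth at most $2\ell+C\lceil\nu/w^2\rceil$ and width at most $C(\sqrt D+w)$, and it is $D^Ce^{CB}$-tame.*

*Proof.* Let $\psi(t)=4(t-\lfloor t\rfloor)-2$ in case (a), and $\psi(t)=-\sin2\pi t$ in case (b). In case (a), one layer of $B$ gates computes $\psi$ at nonintegral points of $(0,B)$. In case (b), two layers of constant width suffice, because
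$$\psi(t)=2g(u)g(-u)-7,\qquad u=\pi t+\pi/4.$$
In both cases, for $t\notin\frac12\mathbb Z$,
$$\psi(t)>0\iff t-\lfloor t\rfloor>\tfrac12,\qquad |\psi(t)|\ge4\operatorname{dist}(t,\tfrac12\mathbb Z).\tag{11}$$
Moreover, $F(y)=(1+\psi(By))/2$ maps each interval
$$I_j=\Big[\frac{j+1/4}B,\frac{j+3/4}B\Big],\qquad 0\le j<B,$$
onto $[0,1]$.

*Encoding.* Write the input as $z=(a\ell+k)m+i$, with $0\le a<\nu$, $0\le k<\ell$ and $0\le i<m$. Let $j(a,k)$ be the integer whose $m$ binary digits, most significant first, are the prescribed values for $i=0,\dots,m-1$. Choosing preimages backwards, we find $\omega_a\in[0,1]$ whose iterates satisfy
$$F^k(\omega_a)\in I_{j(a,k)},\qquad 0\le k<\ell.$$
The numbers $\omega_a$ are the variable weights.

*Selection.* The circuit computes $a,k,i$ and writes $a=a_1+wa_2$ with $0\le a_1<w$. It then evaluates
$$\omega_a=\sum_{j_2<\lceil\nu/w\rceil}\mathbf 1[a_2=j_2]\sum_{j_1<w}\omega_{j_1+wj_2}\mathbf 1[a_1=j_1],$$
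omitting indices that are at least $\nu$. The indicators $\mathbf 1[a_1=j_1]$ and the inner sums are held in identity gates. Treating $w$ values of $j_2$ at a time takes width $O(w)$ and depth $O(\lceil\nu/w^2\rceil)$.

*Iteration.* The circuit computes $y_j=F^j(\omega_a)$ for $j<\ell$, with one layer per step in case (a) and two in case (b). In case (a), each $By_j$ is at least $1/4$ from the integers. A constant number of further gates in the same layers accumulates
$$y=\sum_{j<\ell}\mathbf 1[k=j]\,y_j\in I_{j(a,k)}.$$
Each indicator is prepared one layer before it is needed.

*Reading a digit.* The distance from $2^iy$ to $\frac12\mathbb Z$ is at least $1/(4B)$. By (11), the required value is $\chi(\psi(2^iy))$, and $|\psi(2^iy)|\ge1/B$. In case (a), compute $2^i=\sum_{j<m}2^j\mathbf 1[i=j]$. In case (b), use
$$2^i=\tfrac14\big(g(u)+e^\pi g(u+\pi)\big),\qquad u=-i\log2.$$

The bounds on depth and width follow by adding the stages. Every $g$-gate receives a value of size $O(B)$. Together with the margins noted above, this gives the stated tameness. ∎

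*Proof of Theorem 2.* The upper bound follows from Theorem 1.

For the lower bound, note that $L\le\log R=D^{o(1)}$. With a small constant $\kappa$ and a large integer constant $C'$, put
$$w=\lfloor\kappa D\rfloor,\quad m=\lfloor\log_2w\rfloor,\quad \nu=n-\lceil n/w\rceil,\quad \ell=L-C'\lceil n/w^2\rceil.$$
Then $N=\nu\ell m\le D^7$ and $N\log2=(1+o(1))nL\log D$.

Feed $\lfloor Nx^{(1)}\rfloor$ into the circuits of Lemma 7(a). They are $D^C$-tame where $\operatorname{dist}(Nx^{(1)},\mathbb Z)\ge1/D$, which excludes a set of measure $2/D$. Lemma 6, with $\eta=1/D$, gives a structure $\mathcal H$ of size $(n,L,D,R)$ when $C_0$ is large.

Each of the $2^N$ binary words defines a step function on $N$ equal slabs, and this function is within $C/D$ of $\pi_1\mathcal H$ in $L_1$. If the approximants of two words lie in one ball of radius $\varepsilon$, then the words differ in at most $2(\varepsilon+C/D)N=o(N)$ places. One ball therefore accounts for $2^{o(N)}$ words. Hence $\log\mathcal N(\varepsilon,\pi_1\mathcal H)\ge(1-o(1))N\log2$. ∎

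The last lemma describes a smooth function by a bounded number of bits per dyadic cube.

**Lemma 8.** *There is a constant $C$ with the following property. For each $f\in\mathcal F^r$ there are integers $c_{j,\alpha}(k)$, bounded by $C$, such that*
$$S_J(x)=\sum_{j=0}^J2^{-jr}\sum_{|\alpha|\le s}c_{j,\alpha}(\lfloor2^jx\rfloor)\,(2^jx-\lfloor2^jx\rfloor)^\alpha$$
*satisfies $|f-S_J|\le C2^{-Jr}$ on $[0,1)^d$ for all $J\ge0$. Here $\alpha$ runs over multi-indices.*

*Proof.* On a dyadic cube of side $2^{-j}$, a Taylor polynomial $P$ of degree $s$ satisfies $|f-P|\le C_12^{-jr}$. Put $C_2=c_0+C_1+\binom{s+d}d$ and $S_{-1}=0$.

Assume that $|f-S_{j-1}|\le C_22^{-(j-1)r}$, which holds for $j=0$. On the cube with index $k$, the function $2^{jr}(P-S_{j-1})$ is a polynomial of degree at most $s$ in $2^jx-k\in[0,1)^d$. It is bounded by $C_1+2^rC_2$, so its coefficients are bounded by a constant. Round them to integers $c_{j,\alpha}(k)$. This changes the polynomial by at most $\binom{s+d}d$, and therefore $|f-S_j|\le C_22^{-jr}$. ∎

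*Proof of Theorem 4.* To prove (5), take $m=\lfloor\frac12\log_2D\rfloor$ and use Lemma 7(a). If $\log R<D^4$, then (5) implies (6). To prove (6) when $\log R\ge D^4$, take $m=\lfloor\frac12\log_2\log R\rfloor$ and use Lemma 7(b). In both cases it suffices to obtain the error $C(nLm)^{-r/d}$. By (4), $m\le n$ and $nLm\le D^7$.

*The circuit.* Let $\kappa$ be a small constant, and choose $C_0$ large after $\kappa$. Put $\ell=\lfloor\kappa L\rfloor$, and let $J$ be the largest integer with $2^{Jd}\le\kappa^2n\ell m$. Then $0\le J\le C\log D$. For $0\le j\le J$, put
$$\nu_j=\Big\lceil\frac{2^{jd}}{\ell m}\Big\rceil,\qquad w_j=\big\lceil\sqrt{\nu_j/\ell}\,\big\rceil.$$
We have $\nu_j\le n$ and $\lceil\nu_j/w_j^2\rceil\le\ell$. Summing geometric series and using $n\le LD^2$ gives
$$\sum_j\nu_j\le2\kappa^2n+J+1,\qquad \sum_jw_j\le C\sqrt\kappa\,D+2(J+1).$$

After a fixed integer is added, each $c_{j,\alpha}(k)$ is nonnegative and has $O(1)$ binary digits. For each $j$, each $\alpha$ and each digit position, use one circuit from Lemma 7 with parameters $\nu_j,\ell,m,w_j$. Its input is the cube index
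$$\sum_{i=1}^d2^{j(i-1)}\lfloor2^jx^{(i)}\rfloor<2^{jd}\le\nu_j\ell m.$$
Run these circuits in parallel. A constant number of further layers computes $S_J$.

Put $\eta=2^{-Jr}$. Let $\Omega$ be the set of points all of whose coordinates are at least $\eta^{2p}2^{-J}$ from $2^{-J}\mathbb Z$. The circuit is $K$-tame on $\Omega$, with $K=D^C$ in case (a) and $K=D^Ce^{C\sqrt{\log R}}$ in case (b). We may take $K\ge1/\eta$.

*The size.* Lemma 6 gives a structure that does not depend on $f$. Its number of free parameters, its depth and its width are respectively at most
$$C(\kappa^2n+\log D),\qquad C(\kappa L+1),\qquad C(\sqrt\kappa\,D+\sqrt D\log D).$$
For small $\kappa$ and large $C_0$, these are at most $n$, $L$ and $D$.

In case (a), the weights are bounded by $D^{CL}\le R$. In case (b), we have $C_0\le L\le D\le(\log R)^{1/4}$, so the logarithm of the weight bound is at most
$$CL\big(\log D+\sqrt{\log R}\big)\le C'(\log R)^{3/4}\le\log R.$$

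*The error.* By Lemmas 6 and 8, the error is at most $C\eta$ on $\Omega$. The complement of $\Omega$ has measure at most $2d\eta^{2p}$, and the error there is at most $C/\eta$. The $L_p$ error is therefore at most $C\eta\le C'(nLm)^{-r/d}$. ∎
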